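# The oracle complexity of fully projection-free stochastically constrained convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional gradient methods for problems with almost sure constraints avoid projecting onto the domain, but they still project onto every sampled constraint set. We determine the cost of giving up these projections as well. When each constraint set offers only a linear minimization oracle, an $\epsilon$-solution takes $\Theta(\epsilon^{-4})$ calls to these oracles, although $O(\epsilon^{-2})$ sampled constraints suffice. More precisely, after $Q$ calls the smallest achievable probability of violating a fresh constraint by more than $\delta$ is of order $\min\{1,1/(Q\delta^4)\}$, and one algorithm attains it for all $\delta$ at once. For violations measured in $L^p$, the complexity is $\Theta(\epsilon^{-4})$ if $p<4$, $\Theta(\epsilon^{-4}\log(1/\epsilon))$ if $p=4$, and $\Theta(\epsilon^{-p})$ if $p>4$. The lower bounds hold for all randomized algorithms, with unlimited samples, memory and computation.

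## 1 Introduction

This paper concerns the template

$$
\min_{x\in\mathcal X} f(x):=\mathbb E[f(x,\xi)]\quad\text{subject to}\quad A(\xi)x\in b(\xi)\ \text{ almost surely}.\tag{1}
$$

The losses are convex, $A(\xi)$ is a random $m\times d$ matrix, and the sets $\mathcal X\subset\mathbb R^d$ and $b(\xi)\subset\mathbb R^m$ are compact and convex.

Vladarean, Alacaoglu, Hsieh and Cevher (2020) showed how to solve (1) by sampling constraints and calling a linear minimization oracle (lmo) for $\mathcal X$. Their methods differentiate the squared distance to $b(\xi)$, so every sample requires a projection onto $b(\xi)$.

That projection is often the expensive step. Triangle inequalities restrict the $3\times3$ principal submatrices of a semidefinite variable. Stronger relaxations place each $r\times r$ submatrix in a cut polytope (Adams et al., 2015), whose natural oracle solves a small Max-Cut problem. In scenario decomposition for stochastic integer programs (Carøe & Schultz, 1999; Boland et al., 2018), each scenario contributes a convex hull that is accessed through a mixed-integer solver. In both cases there are very many sets, and each comes with an lmo only. This leads to the question:

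> *How many oracle calls does (1) require when neither the domain nor the sampled constraint sets admit projections?*

One might expect the answer $\epsilon^{-2}$. That is the cost of infinitely many projectable sets, and also the cost of a fixed number of sets given by lmos. We prove that the two costs multiply. With all diameters of order one, the number of calls to the constraint sets is as follows.

| Violation at most $\epsilon$ in | Projections onto $b(\xi)$ | lmo for $b(\xi)$ (this paper) |
|---|---|---|
| $L^2$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-4})$ |
| $L^p$, $2<p<4$ | $\Theta(\epsilon^{-p})$ | $\Theta(\epsilon^{-4})$ |
| $L^4$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4}\log(1/\epsilon))$ |
| $L^p$, $p>4$ | $\Theta(\epsilon^{-p})$ | $\Theta(\epsilon^{-p})$ |

We give two methods, each of which holds one constraint at a time. F-PROBE attains the first row with $O(\epsilon^{-2})$ samples and $O(\epsilon^{-2})$ lmo calls to $\mathcal X$. A-PROBE decides how many calls to spend on each sample, and attains all rows in a single run. We also determine the dependence on the diameters and on the number of sets and, up to logarithms, the dependence of the violation probability on $d$ and $m$.

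## 2 Related Work

**Almost Sure Constraints.** Randomized feasibility steps appear in Polyak (2001) and Nedić (2011). The proximal methods of Patrascu & Necoara (2017) and Fercoq et al. (2019) use about $\epsilon^{-2}$ samples. With an lmo for $\mathcal X$, Vladarean et al. (2020) use $O(\epsilon^{-4})$ samples and $O(\epsilon^{-2})$ lmo calls, and Dresdner et al. (2022) obtain faster rates for finite sums. These works assume a projection onto each sampled constraint, or a subgradient description of it.

**Conditional Gradient Methods for Intersections.** Finitely many sets with separate lmos are treated by Gidel et al. (2018), Yurtsever et al. (2018), Braun et al. (2022) and Woodstock & Pokutta (2025). These methods call every oracle in every iteration. Thekumparampil et al. (2020), Asgari & Neely (2024) and Giang-Tran & Shafiee (2026) obtain $\epsilon^{-2}$ rates for nonsmooth stochastic problems over one or two fixed sets. We follow them in keeping auxiliary iterates outside $\mathcal X$. Our separation routine is the algorithm of Gilbert (1966), used to produce cuts as in Garber & Kretzu (2022).

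**Lower Bounds.** Jaggi (2013) and Lan (2013) bound the lmo complexity of a single set, and Pokutta (2026) treats randomized methods over a strongly convex set. For finite sums of Lipschitz functions with gradient or proximal oracles, the complexity never exceeds $\epsilon^{-2}$ (Woodworth & Srebro, 2016). Our constructions borrow the rare-point argument of Ehrenfeucht et al. (1989) and the hidden chain of Nemirovski (1994). We know of no earlier lower bound for sampled sets with separate lmos.

## 3 Preliminaries

**Notation.** Vectors carry the Euclidean norm and matrices the operator norm. We write $\Pi_{\mathcal C}$ for the projection onto $\mathcal C$, and

$$v(x,\xi):=\operatorname{dist}(A(\xi)x,b(\xi))$$

for the violation. For a random output $\hat x$, probabilities and expectations involving $v(\hat x,\xi)$ cover both the run and a fresh $\xi$. The letters $c,C$ denote positive absolute constants.

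**Optimality Conditions.** Let $x^*$ solve (1), with value $f^*$. An $\epsilon$-solution is a random point $\hat x\in\mathcal X$ such that

$$\mathbb E|f(\hat x)-f^*|\le\epsilon,\qquad \big(\mathbb E\,v(\hat x,\xi)^2\big)^{1/2}\le\epsilon .$$

A *feasibility problem* is an instance of (1) with zero losses.

**Oracles.** We count three kinds of calls.

- **sfo:** returns a subgradient $\nabla f(x,\xi)$ for a fresh $\xi$.
- **lmo:** returns $\operatorname{lmo}_{\mathcal X}(y)\in\arg\min_{x\in\mathcal X}\langle y,x\rangle$.
- **Constraint lmo (clmo):** sampling a constraint reveals $A(\xi)$ and gives black-box access to $\operatorname{lmo}_{b(\xi)}$. Each query to such a box is one call. Earlier constraints may be queried again at any time.

## 4 Algorithms & Convergence

### 4.1 Challenges and High-Level Ideas

Detecting a violation of size $\delta$ takes about $\delta^{-2}$ clmo calls. Correcting it reduces the squared distance to $x^*$ by about $\delta^2$. If such violations occur with probability $\eta$, the progress per call is therefore $\eta\delta^4$. Since the total progress is bounded, this suggests the tail $\eta\approx1/(Q\delta^4)$.

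The algorithmic difficulty is that the scale of the violations is unknown and changes along the run. Dividing the budget evenly among scales loses a logarithm. We instead let the scales compete for calls, and charge the cost of this competition to the decrease in distance to $x^*$.

The lower bound must exclude warm starts, cheap screening of samples, and sharing of work between sets. We hide one bit of $x^*$ at the apex of each informative set, behind $\delta^{-2}$ vertices that the oracle returns first. We then mix these sets with harmless ones that give identical replies until the apex is reached.

The proofs are in the appendix.

### 4.2 Technical Assumptions

**Assumption 4.1.** The diameter of $\mathcal X$ is at most $D_{\mathcal X}$, and a point $x_0\in\mathcal X$ is known. Let $\mathcal B$ be the ball of radius $D_{\mathcal X}$ around $x_0$.

**Assumption 4.2.** The losses are convex on $\mathbb R^d$. For $x\in\mathcal B$, we have $\mathbb E\nabla f(x,\xi)\in\partial f(x)$ and $\mathbb E\|\nabla f(x,\xi)\|^2\le G^2$, where $G>0$.

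**Assumption 4.3.** We have $\|A(\xi)\|^2\le L_A$, and we put $R:=\sqrt{L_A}\,D_{\mathcal X}$. Every $b(\xi)$ has diameter at most $D$, where $D\ge R$.

**Assumption 4.4.** Problem (1) is feasible, and for some $\Lambda\ge0$,

$$f(x)-f^*\ge-\Lambda\big(\mathbb E\,v(x,\xi)^2\big)^{1/2}\qquad\text{for all }x\in\mathcal X.$$

The last inequality holds whenever a square-integrable Lagrange multiplier exists, which is the role of Slater's condition in Vladarean et al. (2020). The algorithms do not need to know $\Lambda$. We set

$$s:=\lceil D^2/R^2\rceil,\qquad \kappa:=\Lambda\sqrt{L_A}/G.$$

For feasibility problems, $\kappa=0$.

### 4.3 F(ixed)-PROBE

#### 4.3.1 Constraint Model

Each sampled set is replaced by a halfspace, found by a probe of depth $q$.

> **PROBE$(y,b,q)$**
>
> Set $z=\operatorname{lmo}_b(0)$. Repeat $q$ times:
> 1. If $z=y$, return $(0,0)$.
> 2. Set $u=(y-z)/\|y-z\|$, $z'=\operatorname{lmo}_b(-u)$ and $h=\langle u,y-z'\rangle$.
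> 3. If $h\ge\|y-z\|/2$, return $(u,h)$.
> 4. Replace $z$ by the point of the segment $[z,z']$ nearest to $y$.
>
> Return $(0,0)$.

**Lemma 4.1.** *PROBE makes at most $q+1$ calls. Its output satisfies $\|u\|\le1$ and $\langle u,y-z\rangle\ge h\ge0$ for all $z\in b$. Moreover, either $h\ge\operatorname{dist}(y,b)/2$ or $\operatorname{dist}(y,b)^2\le6D^2/q$.*

Both methods are instances of Algorithm 1. It also replaces $\mathcal X$ by a halfspace, chosen as in the approachability theorem of Blackwell (1956). Its only projection is onto a ball intersected with that halfspace, which has a closed form.

> **Algorithm 1**
>
> **Input:** integers $T,K$ and a depth rule. Set $x=x_0$, $\Delta_1=0$ and $\alpha=D_{\mathcal X}/(G\sqrt T)$.
>
> For $t=1,\dots,T$:
> 1. Set $w_t=\operatorname{lmo}_{\mathcal X}(-\Delta_t)$ and $\mathcal C_t=\{x'\in\mathcal B:\langle\Delta_t,x'-w_t\rangle\le0\}$.
> 2. For $k=1,\dots,K$:
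>    - Set $x_{t,k}=\Pi_{\mathcal C_t}(x)$ and choose a depth $q\ge0$ by the rule.
>    - If $q>0$, sample $\xi$ and set $(u,h)=\mathrm{PROBE}(A(\xi)x_{t,k},b(\xi),q)$. Otherwise set $(u,h)=(0,0)$.
>    - With probability $1/K$, let $g$ be the reply of a fresh sfo call at $x_{t,k}$. Otherwise set $g=0$.
>    - Set $x=x_{t,k}-\alpha g-\frac{h}{2L_A}A(\xi)^\top u$.
> 3. Set $\Delta_{t+1}=\Delta_t+\frac1K\sum_kx_{t,k}-w_t$.
>
> **Output:** $\hat x=\frac1T\sum_tw_t\in\mathcal X$.

F-PROBE takes $K=1$ and the constant depth $q=sT$.

#### 4.3.2 Convergence Results

Let $\bar x$ be the average of all the $x_{t,k}$, let $h_{t,k}$ be the value of $h$ at step $(t,k)$, and define

$$H:=R^{-2}\sum_{t,k}\mathbb E\,h_{t,k}^2,\qquad r:=\big(\mathbb E\,v(\hat x,\xi)^2\big)^{1/2}.$$

**Lemma 4.2.** *For every depth rule,*

$$
\|\hat x-\bar x\|\le\frac{2D_{\mathcal X}}{\sqrt T},\qquad
H\le14+4\kappa\,\frac{r\sqrt T}{R},\qquad
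\mathbb E|f(\hat x)-f^*|\le\frac{4GD_{\mathcal X}}{\sqrt T}+2\Lambda r .
$$

**Theorem 4.1.** *F-PROBE satisfies $r\le(20+16\kappa)R/\sqrt T$. It therefore finds an $\epsilon$-solution with $O(\epsilon^{-2})$ sampled constraints, sfo calls and lmo calls, and with $O(\epsilon^{-4})$ clmo calls. For feasibility problems and $\epsilon\le R$, the number of clmo calls is at most $CR^2D^2/\epsilon^4$.*

### 4.4 A(daptive)-PROBE

#### 4.4.1 Depth Model

A-PROBE takes $K=sT$. Let $J$ be the least positive integer with $4^J\ge T$. Each level $j\in[J]$ has a weight $a_j=2^{-j}$, a depth $q_j=s4^j$, and a score $Z_j$ that starts at zero. Every inner step applies the following rule.

1. Let $\mu\ge0$ be the least number for which the weights $\omega_j:=a_je^{(Z_j-\mu)/a_j}$ sum to at most one.
2. Choose depth $q_j$ with probability $(a_j+\omega_j)/(2q_j)$, and depth zero with the remaining probability.
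3. If level $j$ was chosen and the probe returned $h\ge\frac32Ra_j$, record a *hit* and add $a_j^2/(a_j+\omega_j)$ to $Z_j$.

The rule adapts multi-scale exponential weights (Bubeck et al., 2017).

#### 4.4.2 Convergence Results

**Lemma 4.3.** *At the end of every run, $Z_j\le1+R^{-2}\sum_{t,k}h_{t,k}^2$ for all $j$.*

**Theorem 4.2.** *A-PROBE makes $T$ lmo calls and, in expectation, $T$ sfo calls and at most $Q:=2sT^2$ clmo calls. For every $\delta>0$,*

$$
\mathbb P\big(v(\hat x,\xi)>\delta\big)\le C(1+\kappa)^{4/3}\,\frac{R^2D^2}{Q\,\delta^4}.
$$

*In particular $r\le C(1+\kappa)^{1/3}R/\sqrt T$, and Lemma 4.2 bounds the objective residual by $O(T^{-1/2})$.*

### 4.5 Lower Bounds

A *$Q$-call algorithm* is any randomized algorithm that makes at most $Q$ clmo calls in expectation on every instance. It may know $\mathcal X$ explicitly and sample any number of constraints for free.

**Theorem 4.3.** *Let $d\ge1$, $m\ge2$, $D\ge R$ and $0<\delta\le R/16$. For every $Q$-call algorithm there is a feasibility problem with these parameters, in which $\mathcal X$ is a ball and each $b(\xi)$ is a polytope, such that*

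$$
\mathbb P\big(v(\hat x,\xi)>\delta\big)\ge\min\left\{\frac18,\ \frac cQ\,\min\Big\{d,\frac{R^2}{\delta^2}\Big\}\min\Big\{m,\frac{D^2}{\delta^2}\Big\}\right\}.
$$

Taking $\delta=3\epsilon$ shows that an $\epsilon$-solution needs $\Omega(R^2D^2/\epsilon^4)$ calls, already when $d$ and $m$ are of order $\epsilon^{-2}$. Thus Theorems 4.1 and 4.2 are optimal up to constants. The dependence on the dimensions is sharp up to logarithms.

**Proposition 4.1.** *Fix $\delta\le R/16$. For feasibility problems with $\mathcal X$ given explicitly, some $Q$-call algorithm satisfies*

$$
\mathbb P\big(v(\hat x,\xi)>\delta\big)\le\frac CQ\,\min\Big\{d\log\frac R\delta,\frac{R^2}{\delta^2}\Big\}\min\Big\{m\log\frac D\delta,\frac{D^2}{\delta^2}\Big\}.
$$

Next, let $\mathcal R_p(Q)$ be the smallest worst-case value of $(\mathbb E\,v(\hat x,\xi)^p)^{1/p}$ among $Q$-call algorithms. The worst case is over feasibility problems with parameters $R,D$ in all dimensions.

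**Theorem 4.4.** *Let $\tau:=QR^2/D^2\ge64$. Up to factors depending only on $p$,*

$$
\mathcal R_p(Q)\asymp R\cdot\begin{cases}\tau^{-1/4},&1\le p<4,\\ (\log\tau/\tau)^{1/4},&p=4,\\ \tau^{-1/p},&4<p<\infty.\end{cases}
$$

*A single run of A-PROBE attains all of these rates.*

Finally, the number of sets matters only until it reaches $R^2/\epsilon^2$.

**Corollary 4.1.** *For feasibility problems with a given list of at most $N$ equally likely constraints, and for $\epsilon\le R/32$, the clmo complexity of an $\epsilon$-solution is*

$$\Theta\big(\min\{N,R^2/\epsilon^2\}\cdot D^2/\epsilon^2\big).$$

### 4.6 Discussion

**When Projections Help.** Let $D\asymp R$ and $p\ge2$. With projections onto $b(\xi)$, the $L^p$ complexity is of order $(R/\epsilon)^p$. Random projections achieve this, and a constraint of probability about $(\epsilon/R)^p$ has to be seen at least once. By Theorem 4.4, projections save a polynomial factor when $p<4$, a logarithmic factor when $p=4$, and only a constant when $p>4$.

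**Plain Intersections.** The matrices $A(\xi)$ are not the source of hardness. In the proof of Theorem 4.3, use the variable $(x,y)$, the domain $\mathcal X\times\{0\}$, and the sets

$$\{(x,y):(x_i,y)\in b(\xi),\ \|x_{-i}\|\le R/2\},$$

where $i$ is the index of the constraint. The violations are unchanged and the oracles are equivalent. The $\epsilon^{-4}$ bound therefore applies to finding a common point of sampled convex sets, and to every splitting or decomposition method that accesses them only by linear optimization.

**Limitations.** The lower bounds are black-box statements, so they do not apply to explicitly given halfspaces such as triangle inequalities. We do not claim that the dependence on $\kappa$ is optimal. The logarithm at $p=4$ is proved for $m$ polynomially large in $Q$.

# Appendix: Omitted Proofs

## A Analysis of F-PROBE

**Proof of Lemma 4.1.** The point $z'$ maximizes $\langle u,\cdot\rangle$ over $b$, which gives the separation inequality. A return in step 3 has $h\ge\|y-z\|/2\ge\operatorname{dist}(y,b)/2$, because $z\in b$.

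Suppose the test in step 3 fails, and write $\ell=\|y-z\|$. Then

$$\langle y-z,z'-z\rangle=\ell(\ell-h)>\ell^2/2,$$

so $\ell<2D$. The point $z+\gamma(z'-z)$ with $\gamma=\ell^2/(4D^2)\le1$ lies on the segment. Hence the new distance $\ell_+$ satisfies

$$\ell_+^2\le\ell^2-\gamma\ell^2+\gamma^2D^2=\ell^2-\frac{3\ell^4}{16D^2}.$$

Unless $\ell_+=0$, it follows that $\ell_+^{-2}\ge\ell^{-2}+3/(16D^2)$. After $q$ failures, $\operatorname{dist}(y,b)^2\le16D^2/(3q)\le6D^2/q$. ∎

**Proof of Lemma 4.2.** The block average $\bar x_t=\frac1K\sum_kx_{t,k}$ lies in $\mathcal C_t$. Therefore

$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+\|\bar x_t-w_t\|^2\le\|\Delta_t\|^2+4D_{\mathcal X}^2 .$$

Since $\Delta_{T+1}=T(\bar x-\hat x)$, the first claim follows.

Almost surely $A(\xi)x^*\in b(\xi)$, so Lemma 4.1 gives $\langle u,A(\xi)(x_{t,k}-x^*)\rangle\ge h$. The updated point $x$ thus satisfies

$$
\|x-x^*\|^2\le\|x_{t,k}-x^*\|^2-2\alpha\langle g,x_{t,k}-x^*\rangle-\frac{h^2}{L_A}+2\alpha^2\|g\|^2+\frac{h^2}{2L_A}.
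$$

Every $\mathcal C_t$ contains $\mathcal X$, so the projections do not increase the distance to $x^*$. Conditionally on the past,

$$\mathbb E\langle g,x_{t,k}-x^*\rangle\ge\frac{f(x_{t,k})-f^*}{K},\qquad \mathbb E\|g\|^2\le\frac{G^2}{K}.$$

Summing over all steps and using the convexity of $f$, we obtain

$$2\alpha T\,\mathbb E[f(\bar x)-f^*]+\tfrac12HD_{\mathcal X}^2\le D_{\mathcal X}^2+2\alpha^2TG^2=3D_{\mathcal X}^2 .$$

The function $f$ is $G$-Lipschitz on $\mathcal B$, so $f(\hat x)\le f(\bar x)+2GD_{\mathcal X}/\sqrt T$. Consequently,

$$H+\frac{4\sqrt T}{GD_{\mathcal X}}\,\mathbb E[f(\hat x)-f^*]\le14.\tag{2}$$

Assumption 4.4 and Jensen's inequality give $\mathbb E(f^*-f(\hat x))_+\le\Lambda r$. Inserting this in (2) proves the second claim. The third follows from (2), $H\ge0$ and the identity $|z|=z+2(-z)_+$. ∎

**Proof of Theorem 4.1.** By Lemma 4.1, the constraint $\xi_t$ sampled at step $t$ satisfies

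$$v(x_{t,1},\xi_t)^2\le4h_{t,1}^2+6R^2/T.$$

This constraint is independent of $x_{t,1}$, and $v(\cdot,\xi)^2$ is convex. Hence $\mathbb E\,v(\bar x,\xi)^2\le(4H+6)R^2/T$. Lemma 4.2 also gives

$$v(\hat x,\xi)\le v(\bar x,\xi)+2R/\sqrt T.\tag{3}$$

With $\bar r=r\sqrt T/R$, we conclude that

$$\bar r\le2+\sqrt{4H+6}\le2+\sqrt{62+16\kappa\bar r}\le10+\bar r/2+8\kappa .$$

Thus $\bar r\le20+16\kappa$. The objective residual is bounded by Lemma 4.2, and the number of clmo calls is at most $T(sT+1)$. ∎

## B Analysis of A-PROBE

**Proof of Lemma 4.3.** Define

$$\Phi(Z):=\min_{\mu\ge0}\Big\{\mu+\sum_ja_j^2e^{(Z_j-\mu)/a_j}\Big\}.$$

The expression in braces is convex in $\mu$, with derivative $1-\sum_j\omega_j$. Its minimizer is therefore the $\mu$ of the depth rule. Initially $\Phi\le\sum_ja_j^2\le1/3$.

Consider a hit at level $j$. We bound the new value of $\Phi$ by keeping the old $\mu$. Since $e^z-1\le2z$ on $[0,1]$, the increase is at most

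$$a_j\omega_j\big(e^{a_j/(a_j+\omega_j)}-1\big)\le2a_j^2\le h^2/R^2 .$$

Finally, $\omega_j\le1$ implies $Z_j\le\mu+a_j\ln(1/a_j)\le\Phi(Z)+1/e$. The claim follows because $1/3+1/e<1$. ∎

**Proof of Theorem 4.2.** There are $sT^2$ inner steps. The expected number of clmo calls in each is at most

$$\sum_j\frac{a_j+\omega_j}{2q_j}\,(q_j+1)\le2.$$

Let $F(\delta)$ be the average of $\mathbb P(v(x_{t,k},\xi)>\delta)$ over all inner steps. Since $(3Ra_j)^2>6D^2/q_j$, Lemma 4.1 shows that a level-$j$ probe is a hit whenever the violation exceeds $3Ra_j$. The expected increase of $Z_j$ in one step is therefore at least the probability of such a violation, multiplied by

$$\frac{a_j+\omega_j}{2q_j}\cdot\frac{a_j^2}{a_j+\omega_j}=\frac{a_j^4}{2s}.$$

Summing over the steps and applying Lemma 4.3 gives

$$F(3Ra_j)\le\frac{2(1+H)}{T^2a_j^4}.$$

This also holds for $j>J$, where the right side exceeds one. Moreover $v(x_{t,k},\xi)\le2R$ almost surely. Rounding $\delta$ down to the grid $\{3Ra_j\}$, we obtain

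$$F(\delta)\le V/\delta^4\quad\text{for all }\delta>0,\qquad V:=2\cdot6^4(1+H)R^4/T^2 .$$

We now pass to the output. The function $(v(\cdot,\xi)-\delta)_+$ is convex, so

$$\mathbb P\big(v(\bar x,\xi)>2\delta\big)\le\frac1\delta\,\mathbb E\big(v(\bar x,\xi)-\delta\big)_+\le\frac1\delta\int_\delta^\infty F(z)\,dz\le\frac V{3\delta^4}.$$

By (3), the same quantity bounds $\mathbb P(v(\hat x,\xi)>3\delta)$ when $\delta\ge2R/\sqrt T$. For smaller $\delta$ it exceeds one. Hence

$$\mathbb P\big(v(\hat x,\xi)>\delta\big)\le27V/\delta^4\qquad\text{for all }\delta>0 .$$

Integration gives $r^2\le2\sqrt{27V}$, that is, $r\sqrt T/R\le C(1+H)^{1/4}$. The quantity $H$ is finite because $h_{t,k}\le2R$. Lemma 4.2 now yields

$$1+H\le15+C\kappa(1+H)^{1/4},$$

so $1+H\le C(1+\kappa)^{4/3}$. It remains to note that $R^4/T^2=2sR^4/Q\le4R^2D^2/Q$. ∎

## C Lower Bounds

### C.1 Preliminaries

Throughout this section, a query $\zeta$ asks for a maximizer of $\langle\zeta,\cdot\rangle$.

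Fix a number of scales $J$ and put $\delta_j=2^{1-j}\delta_1$, where $\delta_1\le R/16$. Fix positive integers $N_j,k_j$ and probabilities $\theta_j$ such that

$$\sum_{j=1}^JN_j\delta_j^2\le\frac{R^2}{16},\qquad k_j\le\frac{D^2}{256\,\delta_j^2},\qquad \theta_0:=1-\sum_{j=1}^J\theta_j\ge\frac12 .\tag{4}$$

Set $k_0=\max_jk_j$.

The variable has coordinates $x_{j,i}$ with $j\in[J]$ and $i\in[N_j]$, and $\mathcal X$ is the centered ball of radius $R/2$. An instance is specified by signs $\sigma_{j,i}\in\{\pm1\}$. Each constraint is drawn by choosing independently:

- uniform indices $i_j\in[N_j]$, one for each $j$;
- a *type* in $\{0,\dots,J\}$, with probabilities $\theta_0,\dots,\theta_J$;
- a *key*, which consists of orthonormal vectors $\phi_1,\dots,\phi_{k_0}$ in an auxiliary space, with a law specified later.

The matrix is given by $A(\xi)x=(x_{1,i_1},\dots,x_{J,i_J};\,0)$. It has norm one and reveals only the indices.

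Let $S=\prod_j[-2\delta_j,2\delta_j]$. The *apex* of a type-0 constraint is $S\times\{0\}$. For type $j\ge1$, the apex is the face of $S\times\{0\}$ on which coordinate $j$ equals $2\delta_j\sigma_{j,i_j}$. For a constraint of type $j\ge0$, the set $b(\xi)$ is the convex hull of its apex and the pieces

$$C_l=\big(S\times\{\tfrac D4\phi_l\}\big)+\rho_l\mathbb B,\qquad l=1,\dots,k_j .$$

Here $\mathbb B$ is the unit ball and $0\le\rho_l\le2\delta_J/5$.

These instances are admissible. The point $x^*_{j,i}=2\delta_j\sigma_{j,i}$ lies in $\mathcal X$ by (4), and $A(\xi)x^*$ always lies in the apex. Every point of $b(\xi)$ has norm at most $\sqrt{R^2/48+D^2/16}+R/40<D/2$.

A wrong sign causes a violation. For a constraint of type $j\ge1$,

$$\sigma_{j,i_j}x_{j,i_j}\le0\quad\Longrightarrow\quad v(x,\xi)>\delta_j.\tag{5}$$

To see this, take $\nu=(\sigma_{j,i_j}\mathbf e_j;\ k_j^{-1/2}\sum_{l\le k_j}\phi_l)$, which has norm $\sqrt2$. The functional $\langle\nu,\cdot\rangle$ equals $2\delta_j$ on the apex. On each $S\times\{\frac D4\phi_l\}$ with $l\le k_j$, it is at least $-2\delta_j+D/(4\sqrt{k_j})\ge2\delta_j$. At $A(\xi)x$ it is nonpositive. Hence $v(x,\xi)\ge(\sqrt2-2/5)\delta_j>\delta_j$.

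An *exposure rule* may declare a set *$j$-exposed* at one of its calls, based only on its key and the queries it has received. We require the following property:

**(E)** Before the exposing call, a set of type $j$ gives the same replies as a set of type 0 with the same key.

**Lemma C.1.** *Let $\sigma$ be uniform and assume (E). Let $n_j$ be the expected number of type-0 sets that become $j$-exposed. For a fresh constraint $\xi$ and each $j\in[J]$,*

$$\mathbb P\big(\xi\text{ has type }j,\ v(\hat x,\xi)>\delta_j\big)\ge\theta_j\Big(\frac12-\frac{\theta_jn_j}{N_j}\Big).$$

**Proof.** Draw the whole sequence of constraints in advance. Fix one of them, and fix all randomness except its type. By (E), the runs in which it has type $j$ and type 0 agree until it becomes $j$-exposed. So it is exposed in both runs or in neither. Summing over the sequence, the expected number of $j$-exposed sets of type $j$ is $(\theta_j/\theta_0)n_j\le2\theta_jn_j$.

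Let $E_i$ be the event that some set of type $j$ with $i_j=i$ becomes $j$-exposed. Then $\sum_i\mathbb P(E_i)\le2\theta_jn_j$. Outside $E_i$, flipping $\sigma_{j,i}$ changes no reply. Therefore

$$\mathbb P(\sigma_{j,i}\hat x_{j,i}\le0)\ge\tfrac12\big(1-\mathbb P(E_i)\big).$$

A fresh constraint has type $j$ and index $i_j=i$ with probability $\theta_j/N_j$. Summing over $i$ and using (5) proves the claim. ∎

### C.2 Proof of Theorem 4.3

Take $J=1$, $\delta_1=\delta$ and $\rho_l=0$, with

$$N_1=\min\Big\{d,\Big\lfloor\frac{R^2}{16\delta^2}\Big\rfloor\Big\},\qquad k_1=\min\Big\{m-1,\Big\lfloor\frac{D^2}{256\delta^2}\Big\rfloor\Big\}.$$

Unused dimensions are padded with zeros. The key is $\phi_l=\chi_l\mathbf e_l\in\mathbb R^{k_1}$, where the $\chi_l$ are independent uniform signs.

On a query $\zeta$, the oracle scans the auxiliary coordinates in decreasing order of $|\zeta_l|$, breaking ties by index. It inspects each $\chi_l$ in turn and stops at the first $l$ with $\chi_l\zeta_l\ge0$. It then returns a maximizer over $C_l$, chosen by a fixed rule. This reply is valid, because $\chi_l\zeta_l$ is nonnegative and is the largest of all the $\chi_{l'}\zeta_{l'}$.

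If the scan does not stop, the set is declared exposed and the oracle returns any maximizer. Property (E) holds.

Given the past, a sign inspected for the first time is uniform, so it stops the scan with probability at least $1/2$. Each call has at most one stop. The expected number of distinct signs inspected is therefore at most $2Q$. An exposed set has had all $k_1$ of its signs inspected, so

$$k_1n_1\le2Q .$$

Choose $\theta_1=\min\{1/2,\ N_1k_1/(8Q)\}$. Then (4) holds and $\theta_1n_1/N_1\le1/4$. Lemma C.1 gives $\mathbb P(v(\hat x,\xi)>\delta)\ge\theta_1/4$ on average over $\sigma$, and hence for some $\sigma$. Since $\delta\le R/16\le D/16$ and $m\ge2$, the numbers $N_1$ and $k_1$ are within constant factors of the two minima in the statement. ∎

### C.3 Proof of Theorem 4.4

**Upper bounds.** Run A-PROBE with $T=\lfloor\sqrt\tau/2\rfloor$, so that $2sT^2\le Q$. We have $v(\hat x,\xi)\le R$ almost surely. Theorem 4.2 therefore gives

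$$\mathbb E\,v(\hat x,\xi)^p\le\int_0^Rp\,\delta^{p-1}\min\Big\{1,\frac{CR^4}{\tau\delta^4}\Big\}\,d\delta ,$$

and evaluating the integral yields the three rates.

**Lower bounds for $p\ne4$.** Apply Theorem 4.3 in large dimensions. Take $\delta=R\tau^{-1/4}/16$ when $p<4$, and $\delta=R/16$ when $p>4$.

**Lower bound for $p=4$.** Here one harmless set must imitate all scales at once. Let $J=\lfloor\log_{64}\tau\rfloor$ and $s'=\lfloor D^2/R^2\rfloor$, and set

$$\delta_j=\frac{R\,2^{-j}}{8\sqrt J},\qquad N_j=4^{j+1},\qquad k_j=Js'4^{j-1},\qquad\theta_j=\frac{JN_jk_j}{8Q}.$$

The first two conditions of (4) follow by substitution. The third follows from

$$\sum_j\theta_j\le\frac2{15}\cdot\frac{J^216^J}{\tau}\le\frac2{15},$$

where we used $J^2\le4^J$.

The auxiliary space is $\mathbb R^{k_0\times M}$, with $M$ chosen below. The key is $\phi_l=\mathbf e_{(l,\pi_l)}$, where the $\pi_l$ are independent and uniform in $[M]$. Put

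$$\rho=\frac{2\delta_J}{5k_0},\qquad\rho_l=(k_0+1-l)\rho .$$

The oracle selects the first of $C_1,C_2,\dots,\text{apex}$ that attains the maximum, and picks a maximizer in it by a fixed rule.

Call the $i$-th query $\zeta$ to a set *lucky* if $\zeta\ne0$ and

$$\tfrac D4\,|\zeta_{(l,\pi_l)}|\ge\tfrac\rho2\|\zeta\|\qquad\text{for some }l\text{ with }i\le l\le k_0 .$$

A set becomes $j$-exposed at its first lucky call or at its $(k_j+1)$-th call, whichever comes first.

*Verifying (E).* For a unit query $\zeta$, the maximum over $C_l$ is

$$\max_{z\in S\times\{0\}}\langle\zeta,z\rangle+\tfrac D4\zeta_{(l,\pi_l)}+\rho_l .$$

Suppose $i\le k_j$ and the $i$-th query is not lucky. Then $C_i$ strictly beats every later piece and the apex. So the reply is that of $\operatorname{conv}(C_1\cup\dots\cup C_i)$, for type $j$ and type 0 alike. A zero query is always answered from $C_1$.

*Counting lucky calls.* Fix a type-0 set. Consider the modified run in which its $i$-th call, for $i\le k_0$, is answered using $\operatorname{conv}(C_1\cup\dots\cup C_i)$. The real and modified runs agree up to and including its first lucky query.

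In the modified run, the $i$-th query, and whether it is made, are independent of $(\pi_l)_{l\ge i}$. A unit vector has at most $D^2/(4\rho^2)$ coordinates of size at least $2\rho/D$. Given that the query is made, it is therefore lucky with probability at most $\beta:=D^2/(4\rho^2M)$.

Hence the probability that this set ever receives a lucky query is at most $k_0\beta$ times the probability that it is queried at all. The latter probability is the same in both runs. Summing over the sets, the expected number of type-0 sets with a lucky call is at most $k_0\beta Q$. Choose $M$ so that $k_0^2\beta\le1/2$.

*Conclusion.* The $k_j$ grow by a factor of four. A set with $q$ calls, none of them lucky, thus contributes at most $\sum_{j:k_j<q}k_j\le4q/3$ to the count whose expectation is $\sum_jk_jn_j$. A set with a lucky call contributes at most $4k_0/3$. Therefore

$$\sum_jk_jn_j\le\tfrac43Q+\tfrac43k_0^2\beta Q\le2Q,\qquad\text{and so}\qquad\sum_j\frac{\theta_jn_j}{N_j}\le\frac J4 .$$

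The product $\delta_j^4\theta_j=2^{-15}R^4s'/Q$ does not depend on $j$. Summing Lemma C.1 over the types gives

$$\mathbb E\,v(\hat x,\xi)^4\ge\frac{R^4s'}{2^{15}Q}\Big(\frac J2-\frac J4\Big)\ge c\,R^4\,\frac{\log\tau}\tau .$$

This holds on average over $\sigma$, and hence for some $\sigma$. ∎

## D Low Dimensions and Finite Families

**Proof of Proposition 4.1.** We use two classical facts (Bubeck, 2015, Section 2.1).

- A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.
- The center of gravity method minimizes a convex function bounded by $B$ in absolute value on a convex body in $\mathbb R^m$, to accuracy $\epsilon\le B$, with $O(m\log(2B/\epsilon))$ first-order queries.

First we build a test. For $y=A(\xi)x$ with $x\in\mathcal X$, it must return a cut $(u,h)$ as in Lemma 4.1, with $h\ge\delta/2$, whenever $v(x,\xi)>\delta$. PROBE does this with $O(D^2/\delta^2)$ calls. Alternatively, minimize

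$$\psi(u)=\max_{z\in b(\xi)}\langle u,z-y\rangle$$

over the unit ball to accuracy $\delta/2$, and take $h=-\psi(u)$. The minimum is $-v(x,\xi)$, we have $|\psi|\le2D$, and one clmo call gives a value and a subgradient. This version costs $O(m\log(D/\delta))$ calls.

Next, test fresh constraints one at a time, and update $x\in\mathcal X$ only after a cut with $h\ge\delta/2$. There are two options for the update.

- The step $x\leftarrow\Pi_{\mathcal X}(x-hA(\xi)^\top u/L_A)$ decreases $\|x-x^*\|^2$ by at least $h^2/L_A$. It occurs at most $4R^2/\delta^2$ times.
- Let $x$ be the centroid of the surviving part of $\mathcal X$, and after a cut keep the points $x'$ with $\langle u,A(\xi)(x'-x)\rangle\le0$. The set $x^*+\frac\delta{2R}(\mathcal X-x^*)$ always survives. Comparing volumes in the affine hull of $\mathcal X$ bounds the number of updates by $O(d\log(R/\delta))$.

Use the cheaper test and the better update. Run as many tests as $Q$ calls allow, say $n$, and return one of the $n$ tested iterates uniformly at random. Every tested violation above $\delta$ causes an update, so $\mathbb P(v(\hat x,\xi)>\delta)$ is at most the bound on the number of updates divided by $n$. If $n=0$, the claimed bound is trivial. ∎

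**Proof of Corollary 4.1.** Theorem 4.1 gives the upper bound $O(R^2D^2/\epsilon^4)$. For the other upper bound, apply the Frank–Wolfe method to

$$\frac1{2N}\sum_i\|A_ix-z_i\|^2\qquad\text{over }\ \mathcal X\times\prod_ib_i .$$

The minimum is zero and the curvature constant is at most $(R+D)^2$. After $t$ iterations the value is therefore $O(D^2/t)$ (Jaggi, 2013, Theorem 1), and each iteration makes $N$ clmo calls.

For the lower bound, use the sets of Section C.2 with $\delta=2\epsilon$, $d=N$ and $m$ large. Take exactly $N_1$ sets, all of type 1, one for each index, with independent keys drawn once. The inspection count of Section C.2 shows that at most $2Q/k_1$ of them are exposed in expectation. The sign-flipping argument of Lemma C.1 and (5) then give

$$\mathbb P\big(v(\hat x,\xi)>2\epsilon\big)\ge\frac12-\frac Q{N_1k_1}$$

for some choice of keys and signs. An $\epsilon$-solution makes this probability at most $1/4$. Hence $Q\ge N_1k_1/4$, which is of the stated order. ∎
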